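\documentclass[final,5p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\begin{document}

\begin{frontmatter}

\title{KL-Optimal Frequency Normalisation without a Comparison Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Entropy coding \sep Kullback-Leibler divergence \sep
integer normalisation \sep word RAM \sep linear forms in logarithms
\end{keyword}

\begin{abstract}
Entropy coders replace $r$ symbol counts with sum $T$ by positive integer frequencies with a prescribed sum $M$. Szewczyk showed that frequencies of least Kullback-Leibler divergence can be found in $\Oh(r)$ time, assuming that numbers of the form $c\log(j/(j-1))$ can be compared exactly in constant time. We give exact deterministic algorithms that need no such assumption. Let $N=\max\{T,M\}$. On a word RAM with $\Theta(\log N)$-bit words we obtain the optimal time $\Oh(r)$ whenever $N$ is polynomial in $r$. For arbitrary $N$ the bit complexity is $(r+\log M)\log N$, up to a power of $\log\log N$. Both bounds hold because $\Oh(\log N)$ bits of precision leave only $\Oh(\log\log M)$ distinct values undecided. With unit-cost arithmetic on unbounded integers, including floor division but no bitwise operations, $\Oh(r+(\log\log N)^2)$ steps suffice on every input and $\Omega(r+(\log\log N)^{1/3})$ are necessary in the worst case. In that model no bound in $r$ and $M$ alone is possible.
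\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider a source whose support consists of $r\ge2$ symbols, given as a list of positive integer counts $c_a$. Write $T=\sum_a c_a$ and $p_a=c_a/T$. A range coder or an ANS coder~\cite{Duda} models it by $q_a=m_a/M$, where $M\ge r$ is prescribed and the $m_a$ are positive integers with sum $M$. The mismatch costs
\begin{equation}
 \mathrm D(p\|q)=\sum_a p_a\log(Mp_a)-\frac1T\sum_a c_a\log m_a
\end{equation}
nats per symbol. A vector $m$ is therefore \emph{KL-optimal} when it maximises $\Phi(m)=\sum_a c_a\log m_a$.

For integers $j\ge2$ put
\begin{equation}\label{eq:g}
 g(j)=\log\frac{j}{j-1},\qquad\text{so that}\quad \frac1j<g(j)<\frac1{j-1}.
\end{equation}
Lowering $m_a$ from $j$ to $j-1$ reduces $\Phi$ by $c_ag(j)$. We call this move a \emph{ticket}, as in~\cite{Szewczyk}, with \emph{type} $(c_a,j)$ and \emph{price} $c_ag(j)$. The function $g$ is strictly decreasing, and no transfer of one unit improves an optimum. Hence every optimum satisfies
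\begin{equation}\label{eq:opt}
 \max_a c_a\,g(m_a+1)\;\le\min_{a:\,m_a\ge2}c_a\,g(m_a).
\end{equation}
Prices are transcendental and may lie very close together. Our aim is to find an exact optimum while paying for all the arithmetic needed to tell them apart.

We write $\lg=\log_2$ and
\[
 N=\max\{T,M\},\quad b=\lceil\lg N\rceil+1,\quad k=\frac{\log N}{\log r}\ge1 .
\]
The notation $\Ot$ hides a fixed power of $\log b$. Our \emph{word RAM} has $\Theta(b)$-bit words and the usual arithmetic, shift and Boolean instructions, including multiplication and integer division. \emph{Bit operations} are steps of a multitape Turing machine.

\section{Prior Art}

Szewczyk~\cite{Szewczyk} shows by examples that the normalisers of Giesen, Bloom and Collet can miss the optimum. Her own algorithm confines the optimum to a window of $\Oh(r)$ tickets and applies linear-time selection, as is done for divisor methods of apportionment~\cite{ChengEppstein,ReitzigWild}. Its running time is linear \emph{under constant-time ticket comparisons}~\cite[Theorem~1]{Szewczyk}.

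Neither comparator suggested there discharges this hypothesis. The exact one forms products such as $j^{c}(\ell-1)^{c'}$, whose length can be exponential in $b$. The floating-point one can fail to separate prices on modest inputs. For even $M\ge4$ and counts $(M-1,M+1)$, the choice between $(M/2,M/2)$ and $(M/2-1,M/2+1)$ depends on the prices $(M-1)g(M/2)$ and $(M+1)g(M/2+1)$. Since $g(j)=2\operatorname{artanh}\frac1{2j-1}$, these are
\[
 2+\tfrac23(M\mp1)^{-2}+\Oh(M^{-4}),
\]
and they differ by only $\Theta(M^{-3})$. For $M=2^{20}$ both round to the double-precision number $2+1365\cdot2^{-51}$.

Such comparisons can be made in polynomial time by the Baker--W\"ustholz bound for linear forms in logarithms~\cite{BakerWustholz}. This was observed by Shub and by Etessami, Stewart and Yannakakis; see~\cite[Proposition~3.7]{ESY}. Sharper bounds hold for logarithms of rationals near~$1$. The idea is Shorey's~\cite{Shorey}, and it is built into Gouillon's estimate~\cite{Gouillon}. Bugeaud~\cite{Bugeaud15} used it to obtain uniform irrationality measures for quotients of such logarithms, and our Lemma~\ref{lem:sep} is an application of the same kind. The recent measures with optimal exponent~\cite{Chudnovsky} depend ineffectively on the rationals, which here vary with the input.

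Table~\ref{tab:cost} lists the costs that result from inserting these bounds into the algorithm of~\cite{Szewczyk}. Even the better bound asks for $\Oh(\log M)$ words per price. We show that a constant number of words settles all but a few types.

\begin{table}[t]
\centering
\caption{Unconditional cost of exact normalisation. The first two rows run the algorithm of~\cite{Szewczyk} at the precision given by the cited bound. The word RAM column assumes $N\le r^{\Oh(1)}$.}
\label{tab:cost}
\small
\begin{tabular}{lll}
\hline
method & word RAM & bit operations\\
\hline
via~\cite{BakerWustholz,ESY} & $\Ot(r\log^2M)$ & $\Ot(rb\log^2M)$\\
via~\cite{Gouillon} & $\Ot(r\log M)$ & $\Ot(rb\log M)$\\
Theorem~\ref{thm:main} & $\Oh(r)$ & $\Ot(rb+b\log M)$\\
\hline
\end{tabular}
\end{table}

\section{An exact normaliser in integer arithmetic}

We start from a slightly looser form of the window of~\cite[Lemma~1]{Szewczyk}, and include its proof for completeness. Put
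\begin{equation}\label{eq:win}
\begin{aligned}
 L_a&=\max\{1,\lfloor p_a(M-r)\rfloor\},\\
 U_a&=\min\{M,\lceil p_a(M+r)\rceil\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:win}
There are at most $4r$ tickets $(c_a,j)$ with $L_a<j\le U_a$. Let $D=\sum_aU_a-M$. Starting from $m=U$ and decrementing $m_a$ once for each ticket of $a$ among any $D$ cheapest of them gives a KL-optimal vector.
\end{lemma}

\begin{proof}
The number of tickets is at most $\sum_a(2rp_a+2)=4r$. Let $m$ be optimal and let $\lambda$ be the left side of~\eqref{eq:opt}. By~\eqref{eq:g} and~\eqref{eq:opt}, $m_a-1<c_a/\lambda<m_a+1$ for all $a$. Summing gives $M-r<T/\lambda<M+r$, whence $L_a\le m_a\le U_a$.

For a vector in this window with sum $M$, the loss $\Phi(U)-\Phi(m)$ is the total price of the $D$ tickets with $m_a<j\le U_a$. Conversely, any $D$ cheapest tickets have this form, because $g$ is strictly decreasing. They therefore minimise the loss.
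\end{proof}

Next we bound the number of types that can crowd around one price. We use Gouillon's Corollary~2.4~\cite{Gouillon}, in the form stated for rationals in~\cite[Theorem~LMNG]{Bugeaud18}. Let $\alpha_1,\alpha_2>1$ be multiplicatively independent rationals, let $A_i\ge e$ be at least the numerator of $\alpha_i$, and let $c,c'$ be positive integers. Set
\[
 E=1+\min_i\frac{\log A_i}{\log\alpha_i},\qquad
 B=\frac{c'}{\log A_1}+\frac{c}{\log A_2},
\]
and $H=\max\{\log(BE),\,600+150\log E\}$. If $15\le E\le\min_iA_i^{3/2}$, then
\begin{equation}\label{eq:gou}
\begin{aligned}
 &\log|c\log\alpha_1-c'\log\alpha_2|\\
 &\qquad\ge-8550\,H\log A_1\log A_2\,\frac{4+\log E}{(\log E)^3}.
\end{aligned}
\end{equation}

Define the \emph{class} of a type $(c,j)$ as $\lfloor\lg\lg j\rfloor$. The tickets of Lemma~\ref{lem:win} fall into at most $K=1+\lfloor\lg\lg M\rfloor$ classes.

\begin{lemma}\label{lem:sep}
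There is an absolute constant $C\ge1$ such that, for distinct types $(c,j)$ and $(c',\ell)$ with $c,c'\le N$ and $2\le j\le\ell\le M$,
\[
 |c\,g(j)-c'g(\ell)|\ge N^{-C\log\ell/\log j}.
\]
Thus an interval shorter than $N^{-2C}$ contains the price of at most one such type per class, and an interval shorter than $N^{-C\lg M}$ contains the price of at most one such type in all.
\end{lemma}

\begin{proof}
If $j=\ell$, the difference is at least $g(j)>1/N$. Let $j<\ell$, $\alpha_1=j/(j-1)$ and $\alpha_2=\ell/(\ell-1)$. A multiplicative dependence would give $\alpha_1^s=\alpha_2^t$ with coprime positive integers $s<t$. Both fractions are reduced, so $j^s=\ell^t$, contradicting $j<\ell$.

Apply~\eqref{eq:gou} with $A_1=j^{14}$ and $A_2=\ell^{14}$. The ratio $\log j/g(j)$ increases with $j$ and equals $1$ at $j=2$, so $E=1+14\log j/g(j)\ge15$. By~\eqref{eq:g},
\[
 j\le E\le1+14j\log j\le j^5 .
\]
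The hypothesis on $E$ therefore holds. As $B\le2N$, we have $H=\Oh(\log N)$. The right side of~\eqref{eq:gou} is then $-\Oh(\log N\log\ell/\log j)$, as required. Finally, $\log\ell/\log j$ is less than $2$ within a class and never exceeds $\lg M$.
\end{proof}

It remains to evaluate $g$ cheaply. Call an integer $G$ a \emph{$Q$-bit value} of $g(j)$ if $|G-2^Qg(j)|\le1$. With $F_n(x)=\sum_{i=1}^n(n!/i)\,x^{n-i}\in\mathbb Z[x]$, the series $g(j)=\sum_{i\ge1}j^{-i}/i$ gives
\begin{equation}\label{eq:tail}
 0<g(j)-\frac{F_n(j)}{n!\,j^n}<\frac{j^{-n}}{j-1}.
\end{equation}

\begin{lemma}\label{lem:log}
\emph{(a)} For $2\le j\le2^Q$, a $Q$-bit value of $g(j)$ can be computed with $\Oh(\log^2Q)$ arithmetic operations and comparisons on $\Oh(Q)$-bit integers.

\emph{(b)} Let $b\le Q=\Oh(b)$. After $\Ot(b)$ preprocessing, a word RAM computes a $Q$-bit value of $g(j)$ for any $2\le j\le N$ in time $\Oh(\log^2(2b/\lg j))$.
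\end{lemma}

\begin{proof}
Part (a) is Brent's method~\cite{Brent}. It takes $\Oh(\log Q)$ arithmetic operations and square roots at precision $\Oh(Q)$. Each root takes $\Oh(\log Q)$ Newton steps from a power of two found by binary search.

For (b), find $\beta=\lfloor\lg j\rfloor$ in constant time~\cite{FredmanWillard}. Let $n$ be the least power of two with $n\beta\ge Q+1$, so that $n=\Oh(b/\beta)$. If $n^2>\beta$, then $Q<n^3$ and (a) takes $\Oh(\log^2n)$ time.

Suppose $n^2\le\beta$. Then $n!<j$, so the coefficients of $F_n$ are the base-$j$ digits of $F_n(j)$, and we use word-parallel radix conversion. Pack the coefficients into an $\Oh(b)$-bit integer $X$, in fields of $\beta+1$ bits, with the constant term lowest. For $h=0,\dots,\lg n-1$, separate the even and odd fields by a shift and a mask, and replace $X$ by
\[
 X_{\rm even}+j^{2^h}X_{\rm odd},
\]
which doubles the field width. Before step $h$ each field holds the value of $2^h$ digits. This is less than $j^{2^h}<2^{2^h(\beta+1)}$, so no field overflows. We obtain $F_n(j)$ and $j^n$ in $\Oh(\log n)$ time. By~\eqref{eq:tail}, the integer nearest to $2^QF_n(j)/(n!j^n)$ is a $Q$-bit value. For a given $Q$, the numbers $n$ and $n!$, the initial $X$ and the masks depend only on $\beta$. Preparing them all takes $\sum_{\beta\le b}\Oh(b/\beta)=\Ot(b)$ time.
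\end{proof}

Algorithm~\ref{alg:main} selects on rounded prices and doubles the precision for the tickets that remain in doubt, in the spirit of Ziv's rounding strategy~\cite{Ziv}. It keeps a list of \emph{records}. A record consists of a type, a linked list of tickets of that type, and the length of that list. To \emph{take} a ticket is to decrement both $D$ and the frequency of its symbol. The records are arranged in consecutive \emph{buckets}: one for each $j\le\sqrt r$, and one per class for the larger $j$. The constant $C$ occurs only in the analysis.

\begin{algorithm}[t]
\caption{Exact normalisation}
\label{alg:main}
\begin{algorithmic}[1]
\Require positive counts $c$, total $M\ge r$
\State compute $L,U$ by~\eqref{eq:win}; $m\gets U$; $D\gets\sum_aU_a-M$
\If{$D=0$} \Return $m$ \EndIf
\State list one record per ticket, arranged by bucket
\For{$P=b,2b,4b,\dots$}
 \State merge adjacent records of equal type
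 \If{one record remains}
  \State take $D$ of its tickets; \Return $m$
 \EndIf
 \For{each record, of type $(c,j)$}
  \State $G\gets$ a $(P+b)$-bit value of $g(j)$
  \State give the record the key $\kappa=\lfloor cG/2^b\rfloor$
 \EndFor
 \State $\tau\gets$ the $D$-th smallest key, with multiplicities
 \State take all tickets with $\kappa<\tau-4$
 \State delete all records with $|\kappa-\tau|>4$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} returns a KL-optimal vector on every input. It can be implemented deterministically to run
\begin{enumerate}
\item[(i)] in time $\Oh(r\log^2(2k))+\Ot(b)$ on the word RAM, and hence in optimal time $\Oh(r)$ if $N\le r^{\Oh(1)}$;
\item[(ii)] in $\Ot((r+\log M)\,b)$ bit operations.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Correctness.} Assume $D\ge1$, and let $\lambda$ be the $D$-th smallest price at the start. We claim that every deleted ticket was either taken and costs less than $\lambda$, or was not taken and costs more. While this holds, $\lambda$ is the $D$-th smallest remaining price for the current $D$.

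Since $c<2^b$, each key is within $2$ of $2^P$ times its price. The same then holds for order statistics, so $|\tau-2^P\lambda|\le2$. Thus $\kappa<\tau-4$ forces a price below $\lambda$, and $\kappa>\tau+4$ a price above it. This proves the claim. When one record remains, its price is $\lambda$ and it holds at least $D$ tickets. The tickets taken are then a cheapest set of the required size, and Lemma~\ref{lem:win} applies.

\emph{Rounds.} The prices that survive the round with precision $P$ lie within $8\cdot2^{-P}$ of $\lambda$. If $P\ge(2C+3)b$, Lemma~\ref{lem:sep} leaves at most one type per class. Each bucket lies in one class, and equal types share a bucket, so the next merge leaves at most $K$ records. Call the rounds up to and including the first such $P$ \emph{early}, and the others \emph{late}. There are $\Oh(1)$ early rounds, each with $P=\Oh(b)$.

Once $P\ge(C\lg M+3)b$, only one type survives. Hence the algorithm stops after $\Oh(K)$ late rounds, each with at most $K$ records and $P=\Oh(b\log M)$.

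\emph{Word RAM.} Computing the window and distributing the tickets into buckets takes $\Oh(r)+\Ot(b)$ time. Merging two records takes constant time, and each ticket is taken at most once. To find $\tau$, compute the median key~\cite{BFPRT}, add up the multiplicities on either side, and continue on the side that contains the required rank. This uses a number of key comparisons linear in the number of records.

An early round therefore costs $\Oh(r)$, apart from the values of $g$. By Lemma~\ref{lem:log}(b), a record with $j>\sqrt r$ needs $\Oh(\log^2(2k))$ time for its value. Each smaller $j$ is evaluated once for its whole bucket. These evaluations cost $\Oh(\sqrt r\log^2b)$ in total, which is $\Oh(r\log^2(2k))$ because $b=\Oh(k\log r)$.

In a late round all numbers occupy $\Oh(\log M)$ words. Fast polynomial multiplication over word-sized coefficients~\cite{CantorKaltofen} and Newton division perform one arithmetic operation on them in time $\Ot(\log M)$. By Lemma~\ref{lem:log}(a) and $K=\Oh(\log b)$, all late rounds together cost $\Ot(\log M)$, which is $\Ot(b)$. If $N\le r^{\Oh(1)}$, then $k=\Oh(1)$ and $\Ot(b)=\Oh(r)$. Writing the output takes $\Omega(r)$ time.

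\emph{Bit operations.} Use the classes themselves as buckets; the count of rounds and records is unchanged. Arranging the tickets takes $K$ passes, and $K$ merges restore the symbol order at the end. Keep the tickets on a tape of length $\Oh(rb)$ and mark the deleted ones, so that a record is a run of unmarked tickets. Each round scans this tape $\Oh(1)$ times, and selection also works by sequential scans. With Lemma~\ref{lem:log}(a) and fast multiplication~\cite{SchonhageStrassen}, a key costs $\Ot(P)$. The early rounds cost $\Ot(rb)$ and the late rounds $\Ot(rb+b\log M)$.
\end{proof}

For $r\ge\log M$, bound (ii) is within a power of $\log\log N$ of the cost of reading $r$ counts of $b$ bits each. The factor $\log^2(2k)$ in (i) comes only from evaluating $g$. If $\Oh(b)$-bit values of $g(2),\dots,g(M)$ are tabulated in advance, as is possible for a coder with fixed $M$ and bounded block length, the time is $\Oh(r)+\Ot(b)$ for every $k$.

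\section{Worst-case cost of exactness}

The bounds of Theorem~\ref{thm:main} depend on the size of the counts. Apart from its comparisons, the algorithm of~\cite{Szewczyk} makes $\Oh(r)$ arithmetic steps however large the counts are. We now determine how much exactness adds to this number, up to the exponent of $\log\log N$.

An \emph{arithmetic RAM} runs a finite program on registers that hold arbitrary integers. Each of $+$, $-$, $\times$, $\lfloor x/y\rfloor$, a comparison, an indirect access, and the reading or writing of one integer takes one step. Division by zero returns $0$. There are no bitwise instructions.

The upper bound below uses the fact that integer division evaluates a preprocessed polynomial in constant time, due to Mansour, Schieber and Tiwari and to Bshouty; see~\cite[Section~2.1]{LBZ}. The lower bound adapts the use of highly divisible inputs in~\cite{MST}. Hochbaum~\cite{Hochbaum} ruled out strongly polynomial algorithms for concave allocation with general objectives; here the objective is the fixed function $\Phi$.

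We also need Waldschmidt's transcendence measure for a quotient of logarithms~\cite{Waldschmidt}, in the following weakened form. Let $\theta=\log(3/2)/\log2\approx0.585$, and let $\|R\|$ be the sum of the absolute values of the coefficients of $R$. There is a constant $C'$ such that, for all $d\ge2$ and $h\ge1$, every nonzero $R\in\mathbb Z[u]$ with $\deg R\le d$ and $\log\|R\|\le h$ satisfies
\begin{equation}\label{eq:tm}
 |R(\theta)|\ge\exp(-d^{C'}h).
\end{equation}

\begin{theorem}\label{thm:arith}
On an arithmetic RAM, a KL-optimal vector can be computed for every input in
\[
 \Oh\bigl(r+(\log\log N)^2\bigr)
\]
steps, using integers of $b^{\Oh(1)}$ bits. Conversely, fix any correct program. For all $r\ge2$ and $N\ge r+2$, it takes
\[
 \Omega\bigl(r+(\log\log N)^{1/3}\bigr)
\]
steps on some input with $r$ symbols, $M=r+2$ and $T\le N$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Squaring $2$ until it exceeds $N$ determines $b$ up to a constant factor. In $\Oh(\log b)$ steps we can thus find a power of two $n$ with $(C+1)b^2\le n=\Oh(b^2)$, together with $Z=2^{2n^2}$ and $Z^n$. We compute $n!$ in the manner of Shamir~\cite{Shamir}, from
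\[
 (2i)!=\binom{2i}{i}(i!)^2,\quad
 \binom{2i}{i}=\Bigl\lfloor\frac{(Z+1)^{2i}}{Z^i}\Bigr\rfloor\bmod Z
\]
for $i=1,2,4,\dots,n/2$. By~\eqref{eq:tail}, $n!Z^ng(Z)$ is within $1/4$ of the integer $F_n(Z)$. A $4n^3$-bit value of $g(Z)$ therefore yields $F_n(Z)$ by rounding. By Lemma~\ref{lem:log}(a), this preprocessing takes $\Oh(\log^2b)$ steps.

For $2\le j\le M$, both $j^n$ and $F_n(j)$ are at most $(nj)^n\le2^{n^2}<Z-j$. Since $Z\equiv j\pmod{Z-j}$,
\[
\begin{aligned}
 F_n(j)&=F_n(Z)\bmod(Z-j),\\
 j^n&=Z^n\bmod(Z-j).
\end{aligned}
\]
So the fraction $cF_n(j)/(n!j^n)$ is available in $\Oh(1)$ steps. It falls short of the price $cg(j)$ by less than $2^{b-n}\le2^{-Cb^2}$. By Lemma~\ref{lem:sep}, distinct types differ in price by more than this, so the fractions are ordered exactly as the prices are. Linear-time selection with cross-multiplication and Lemma~\ref{lem:win} finish the computation. All integers have $\Oh(n^3)$ bits.

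\emph{Lower bound.} Let $t$ be the worst-case number of steps on the stated inputs. Writing the output forces $t\ge r$, so it suffices to show $\log\log N=\Oh(t^3)$. Consider the counts
\[
 (uy,\;y,\;1,\dots,1),\qquad 0<u<1,\quad y\ge2 .
\]
Two units remain after each symbol has received one. The largest gain is $y\log2$, and the next is the larger of $y\log(3/2)$ and $uy\log2$. Hence the optimum has $m_1=1$ if $u<\theta$, and $m_1=2$ if $u>\theta$. We construct one input of each kind that the program cannot distinguish unless $N$ is small.

\emph{A formal run.} Treat $u$ and $y$ as indeterminates. Give each nonzero polynomial in $\mathbb Z[u,y]$ the sign that its leading coefficient in $y$ takes at $u=\theta$. As $\theta$ is transcendental, this makes $\mathbb Q(u,y)$ an ordered field in which $y$ exceeds every element of $\mathbb Q(u)$. Run the program in this field for $t$ steps, or until it halts. Every value will be a fraction with numerator in $\mathbb Z[u,y]$ and denominator in $\mathbb Z[u]$, of degree at most $\nu=2^t$ in $y$.

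Only floor division needs a definition. For values $f$ and $f'\ne0$, cross-multiply to write $f/f'=A/B$ with $A,B\in\mathbb Z[u,y]$. Let $\eta(u)$ be the leading coefficient of $B$, and let $S=\eta^{\nu+1}$. Pseudo-division in $y$ gives
\[
 SA=(yA_1+A_0)B+R,\qquad \deg_yR<\deg_yB,
\]
with $A_0\in\mathbb Z[u]$ and $A_1,R\in\mathbb Z[u,y]$. The term $R/(SB)$ is smaller in absolute value than every positive rational. So there is an integer $z$ with $|z|\le|A_0(\theta)/S(\theta)|+1$ for which
\begin{equation}\label{eq:floor}
 \varphi=\frac{yA_1}{S}+z\quad\text{satisfies}\quad \varphi\le\frac f{f'}<\varphi+1 .
\end{equation}
We take $\varphi$ as the result of the division.

\emph{Sizes.} Let $d\ge2$ bound the degree in $u$, and $h\ge1$ the logarithm of the norm, of all numerators and denominators so far. Initially $d=2$ and $h=\Oh(\log r)=\Oh(t)$. A ring operation multiplies both bounds by a constant. Pseudo-division makes at most $\nu+1$ elimination steps, each adding $\Oh(d)$ to the degree and $\Oh(h)$ to the logarithm of the norm. Applying~\eqref{eq:tm} to $\eta$ gives $\log(1+|z|)\le\nu d^{\Oh(1)}h$. Thus one step multiplies $d$ by at most $\Oh(\nu)$, and $h$ by at most $\nu d^{\Oh(1)}$. After $t$ steps,
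\[
 d\le2^{\Oh(t^2)},\qquad h\le2^{\Oh(t^3)} .
\]

Consider all values in the run and the constant $2$, their pairwise differences, and the elements $f-\varphi f'$ and $f-(\varphi+1)f'$ for each division. Let $\mathcal P$ be the set of their nonzero numerators and denominators. These obey bounds of the same form. By~\eqref{eq:tm} there is an integer $W\ge2$ with $\log W\le2^{\Oh(t^3)}$ and the following property. Every member of $\mathcal P$ has norm and $u$-degree at most $W$, and its leading coefficient has absolute value at least $1/W$ at $\theta$.

\emph{Two real runs.} Let $v=2W^3$, and let $u_-<\theta<u_+$ be the multiples of $1/v$ next to $\theta$. The leading coefficients have derivative at most $W^2$ in absolute value on $[0,1]$. At $u_\pm$ they therefore keep their signs and have absolute value at least $1/(2W)$. Consequently every member of $\mathcal P$ takes its formal sign at $(u_\pm,y)$ whenever $y>2W^2$. Set
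\[
 y_\pm=v\prod_S\bigl|v^dS(u_\pm)\bigr|,
\]
where $S$ ranges over the at most $t$ denominators in~\eqref{eq:floor}. Each factor is a positive integer, so $y_\pm\ge v>2W^2$. Also $\log y_\pm\le2^{\Oh(t^3)}$. The count $u_\pm y_\pm$ is an integer. So is every $\varphi(u_\pm,y_\pm)$, because $v^dA_1(u_\pm,y_\pm)$ is an integer and $v^dS(u_\pm)$ divides $y_\pm$.

By induction on the steps, both real runs are obtained from the formal run by substitution. Ring operations commute with substitution. Comparisons and coincidences of addresses are decided by signs of members of $\mathcal P$. Each $\varphi$ becomes an integer that satisfies the inequalities in~\eqref{eq:floor}, and so is the true floor.

If $N\ge2\max\{y_-,y_+\}+r$, both inputs are admissible and both runs halt within $t$ steps. They then agree on whether $m_1=2$, so one of them is wrong. Hence $N<2\max\{y_-,y_+\}+r$, which gives $\log\log N=\Oh(t^3)$.
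\end{proof}

In particular, no arithmetic RAM normalises two symbols to $M=4$ in a bounded number of steps, while $\Oh(r)$ steps suffice as soon as $r\ge(\log\log N)^2$. The lower bound makes no claim about machines with bitwise instructions.

\section{Conclusion}

KL-optimal normalisation does not need an oracle for comparing logarithms. Only $\Oh(\log\log M)$ ticket types can remain undecided at $\Oh(\log N)$ bits. This gives a linear-time word RAM algorithm for polynomially bounded inputs, and bit complexity $\Ot((r+\log M)\log N)$ for all inputs. With unit-cost integer arithmetic, the worst-case overhead of exactness is additive and lies between $(\log\log N)^{1/3}$ and $(\log\log N)^2$. We leave open the exact exponent, and whether the factor $\log^2(2k)$ can be removed on the word RAM without tables.

\end{document}
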